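\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THEO}{Theorem}[section]
\newtheorem{ALGO}[THEO]{Algorithm}
\newtheorem{ASSUM}[THEO]{Assumption}
\newtheorem{LEMM}[THEO]{Lemma}
\newtheorem{REMA}[THEO]{Remark}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\Proof}{\noindent\textbf{Proof:} }

\begin{document}

\noindent{\Large\bf Tight iteration bounds for the steepest-ascent method in equal deployment problems}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
The equal deployment (ED) problem of tree breeding asks for $N$ out of $n$ candidates that maximize the mean breeding value under a bound on group coancestry. Safarina et al.\ (2017) round an LP, SOCP or SDP relaxation and then improve a penalized objective by steepest swaps. Their method needs few iterations on test data. We determine how few can be guaranteed.

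We first prove two upper bounds for all sequences of improving swaps. On a pedigree of depth $d$, the length is at most $4^d\,\mathrm{poly}(n)$. If the breeding values contain independent noise, and the noise density, the range of the values and the penalty weight are polynomially bounded, then with high probability the length is at most $2^{O(\sqrt{N\log(2n/N)})}\,\mathrm{poly}(n)$ at any depth.

Our main result is that neither the base $4$ nor the order of the second exponent can be improved. For $CN\le n\le 2^N$, where $C$ is a constant, we construct a non-inbred pedigree with $n$ candidates and polynomially many other members. We draw breeding values from the additive Gaussian model and run the published method, with its published penalty weight, in exact arithmetic. With probability $1-O(\sqrt{N/n})$, each of the three relaxations gives a starting point two swaps from an optimal solution, yet the method makes $2^{\Theta(\sqrt{N\log(n/N)})}$ swaps and returns an infeasible solution. The pedigree causes the method to measure the random breeding values by bisection and cancel their effect.

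\medskip
\noindent{\bf MSC2020 classification:}
90C11 Mixed integer programming,
90C59 Approximation methods and heuristics,
68W40 Analysis of algorithms,
92-08 Computational methods for problems pertaining to biology.

\section{Introduction}

A breeder who selects only on breeding values tends to select relatives, and so loses genetic diversity. Following Meuwissen~\cite{Meu}, this loss is controlled by a quadratic constraint on group coancestry. When the contributions are continuous, the resulting problem is solved efficiently by second-order cone programming (SOCP)~\cite{YMS}.

When exactly $N$ genotypes must contribute equally, we obtain the equal deployment (ED) problem
\begin{equation}\label{eq:ED}
\begin{array}{lcl}
\max &:& \g^T\x\\
\mbox{subject to} &:& \x^T\A\x\le 2\theta,\quad \e^T\x=1,\\
&& x_i\in\{0,\frac1N\}\ \ (i\in V),\quad x_i=0\ \ (i\notin V).
\end{array}
\end{equation}
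Here $\A$ is the Wright numerator matrix~\cite{Wri} of a pedigree with $Z$ members, $V$ is the set of $n$ candidates, $\g$ contains the breeding values, $\e$ is the all-ones vector and $\theta>0$.

Safarina, Moriguchi, Mullin and Yamashita~\cite{SMMY} relaxed (\ref{eq:ED}) to linear programming (LP), SOCP and semidefinite programming (SDP) problems. They used the relaxed solutions to start a steepest-ascent method modeled on the one for M-convex functions~\cite{Mur}. From the SOCP solution it needed at most 13 iterations, on pedigrees with up to 15222 members. They gave no bound on the iteration number, and the subsequent paper~\cite{SMY} turned to polyhedral methods.

For general quadratic functions of binary variables, local search can take exponential time. Haken and Luby~\cite{HL} showed this for the steepest rule, and Sch\"affer and Yannakakis~\cite{SY} for every rule. Kaznatcheev and Vazquez Alferez~\cite{KV} gave very sparse examples for the steepest rule. Such examples rely on finely tuned coefficients, and there are two reasons to hope that the ED problem escapes them. Its quadratic coefficients must come from a pedigree, and its linear coefficients are noisy.

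The second reason is the subject of smoothed analysis~\cite{ST}. When the edge weights are perturbed, single-flip search for max-cut takes quasi-polynomial time~\cite{ER}, and polynomial time on complete graphs~\cite{ABPW}. Swap search on complete graphs takes quasi-polynomial time~\cite{CGVY}. These results do not apply to (\ref{eq:ED}), because $\A$ is exact and only $\g$ is random. The closest negative result is due to Michel and Scott~\cite{MS}. They found randomly weighted graphs on $n$ vertices in which \emph{some} sequence of improving 3-flips has length $2^{\Omega(\sqrt n)}$. That sequence is chosen with knowledge of the noise, and they point out that the steepest rule avoids it.

In this paper, we measure what each of the two reasons is worth. A pedigree of depth $d$ limits the iteration number to $4^d$, and noise in $\g$ limits it to $2^{O(\sqrt{\log\binom nN})}$, up to factors polynomial in $n$ and, in the second case, in the numerical parameters. We then construct one family of pedigrees on which the method of~\cite{SMMY} attains both bounds for Gaussian breeding values, the first up to a polynomial factor and the second up to the constant in the exponent (Theorem~\ref{th:main}). The pedigree is fixed before $\g$ is drawn, and we have no control over the starting point or the choice of swaps. To our knowledge, matching superpolynomial bounds under noise in the linear terms alone were not known even for general quadratic objectives.

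Section~2 recalls the method and proves the upper bounds. Section~3 builds a function whose steepest ascent is long under every bounded separable perturbation. Section~4 turns this function into a pedigree and proves the main theorem. Section~5 discusses limitations and open questions.

\subsection{Notation}
Logarithms are to base 2, and $[\,\cdot\,]$ is the indicator of a statement. If $i$ has parents $s$ and $t$, then
\begin{equation}\label{eq:rec}
A_{ii}=1+\tfrac12A_{st},\qquad A_{ij}=\tfrac12(A_{sj}+A_{tj})
\end{equation}
for every $j\ne i$ that is not a descendant of $i$. Terms with an unknown parent are omitted. All entries of $\A$ lie in $[0,2]$. The \emph{depth} of a pedigree is the largest number of parent--offspring links in a line of descent. The \emph{additive Gaussian model} is $\g\sim\mathcal N(\boldsymbol 0,\sigma^2\A)$; see~\cite{LW}.

A \emph{selection} is an $N$-element subset $S$ of $V$, and $\z^S$ is its $0$--$1$ indicator vector. A \emph{swap} replaces one member of $S$ by another candidate. We write
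\[
g(S):=\sum_{i\in S}g_i,\qquad Q(S):=\sum_{i,j\in S}A_{ij},\qquad \Delta:=\max_{i\in V}g_i-\min_{i\in V}g_i .
\]
Thus $S$ is feasible for (\ref{eq:ED}) if and only if $Q(S)\le2\theta N^2$. All arithmetic is exact.

\section{Upper bounds for the steepest-ascent method}

The method of~\cite{SMMY} maximizes
\[
f_\lambda(S):=\frac{g(S)}{N}-\lambda\max\Big\{\frac{Q(S)}{N^2}-2\theta,\,0\Big\}.
\]
The experiments there use $\lambda=2\lambda_0$, where $\lambda_0$ is Meuwissen's multiplier,
\begin{equation}\label{eq:lambda}
\lambda_0^2=\frac{\g^T\A^{-1}\g-(\g^T\A^{-1}\e)^2/(\e^T\A^{-1}\e)}{8\theta-4/(\e^T\A^{-1}\e)} .
\end{equation}

\begin{ALGO}[\cite{SMMY}]\label{al:SA}\
\begin{enumerate}
\item[Step 1:] Compute an optimal solution $\x$ of the LP, SOCP or SDP relaxation.
\item[Step 2:] Let $S$ consist of the $N$ candidates with the largest $x_i$.
\item[Step 3:] While some swap increases $f_\lambda(S)$, perform a swap with the largest increase. Then output $S$.
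\end{enumerate}
Ties are broken arbitrarily.
\end{ALGO}

We need only two properties of the relaxations. We state them for $\z:=N\x_V$, in terms of which the objective is $\g_V^T\z/N$.
\begin{enumerate}
\item[(R1)] Every feasible $\z$ satisfies $0\le z_i\le1$ and $\sum_iz_i=N$.
\item[(R2)] If $S,S'$ are selections, $0\le\eta\le1$ and $(1-\eta)Q(S)+\eta Q(S')\le2\theta N^2$, then $(1-\eta)\z^S+\eta\z^{S'}$ is feasible.
\end{enumerate}
All three relaxations imply (R1). For the SDP relaxation, (R2) follows by taking the same convex combination of the rank-one matrices that represent $S$ and $S'$. The LP relaxation weakens the SDP constraints, so it inherits (R2). The SOCP relaxation is the continuous relaxation of (\ref{eq:ED}), and it satisfies (R2) by convexity.

An \emph{ascent} is any sequence of swaps, from any selection, in which every swap strictly increases $f_\lambda$. For the first bound we replace the objective by one with small coefficients, an idea that Poljak~\cite{Pol} used for max-cut in cubic graphs.

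\begin{THEO}\label{th:depth}
On a pedigree of depth $d$, for all $\g$, $\theta$ and $\lambda$, every ascent has at most $8N^3(n+2)^3\,4^d$ swaps.
\end{THEO}

\Proof
Let $d_i$ be the length of the longest line of descent ending in $i$. Induction on (\ref{eq:rec}) shows that $2^{d_i+d_j}A_{ij}$ is an integer. Hence $4^dQ(S)$ is an integer between $0$ and $K:=2N^24^d$. Put
\[
\tau:=4^d\cdot2\theta N^2,\qquad P(S):=\max\{4^dQ(S)-\lfloor\tau\rfloor,0\},\qquad \chi(S):=[P(S)>0].
\]
Then $\max\{4^dQ(S)-\tau,0\}=P(S)-(\tau-\lfloor\tau\rfloor)\chi(S)$. So $f_\lambda$ has the form
\[
\Phi(S)=\sum_{i\in S}\gamma_i+\alpha P(S)+\beta\chi(S).
\]

Given an ascent $S_0,\dots,S_L$, consider the inequalities $\Phi(S_{t+1})-\Phi(S_t)\ge1$ $(0\le t<L)$ in the $n+2$ unknowns $\gamma_i,\alpha,\beta$. A large multiple of $f_\lambda$ satisfies them. A minimal face of the solution set therefore contains a point whose nonzero coordinates are given by Cramer's rule for a nonsingular integer subsystem of order at most $n+2$.

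The columns of the $\gamma_i$ form a totally unimodular matrix, since each row has one $+1$ and one $-1$. The column of $\alpha$ has entries of absolute value at most $K$. The column of $\beta$ and the right-hand side have entries of absolute value at most $1$. Expanding the numerators along these three columns gives $|\gamma_i|,|\beta|\le(n+2)^3K$. It also gives $|\alpha|\le(n+2)^2$, because the numerator for $\alpha$ does not contain the column of $\alpha$. Consequently
\[
L\le\Phi(S_L)-\Phi(S_0)\le(2N+2)(n+2)^3K\le8N^3(n+2)^34^d .
\]
\qed

The second bound uses a union bound over blocks of consecutive moves, in the manner of~\cite{ER}. It is uniform in $\lambda$, which matters because $\lambda_0$ depends on $\g$.

\begin{THEO}\label{th:noise}
Fix a pedigree, $\theta$ and $\Lambda>0$. Suppose that the $g_i$ $(i\in V)$ are independent with densities at most $\phi$, and let $s:=\max\{2,\lceil\sqrt{\log\binom nN}\,\rceil\}$. With probability at least $1-1/n$, for all $\lambda\in[0,\Lambda]$, every ascent has at most $2^{16s}\,\mathrm{poly}(n,\phi,\Lambda,\Delta)$ swaps.
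\end{THEO}

\Proof
Put $Y:=3\cdot2^{7s}n^4\phi$ and $\varepsilon:=1/\big(n(1+Y)^2(1+2\Lambda)\big)$. We bound the probability that, for some $\lambda\in[0,\Lambda]$, there is an ascent of $4^s$ swaps each of which gains at most $\varepsilon$.

Such an ascent visits $4^s+1$ distinct selections, so it touches more than $2s$ candidates. Its shortest initial part that touches at least $2s$ candidates touches at most $2s+1\le3s$. At least $s$ swaps in this part touch a candidate for the first time. List $s$ of them in order, recording the selections before and after each.

The first selection of the ascent can be chosen in at most $2^{s^2}$ ways, and the touched set in at most $n^{3s}$ ways. Each listed swap can then be chosen in at most $2^{6s}$ ways. So there are at most $(2^{7s}n^3)^s$ possible lists.

Round $\lambda$ down to a multiple of $\varepsilon/2$. The factor of $\lambda$ in $f_\lambda$ lies in $[0,2]$, so each gain changes by at most $\varepsilon$. For a fixed list and a fixed rounded $\lambda$, a listed swap of $i$ for $j$ therefore confines $g_j-g_i$ to a fixed interval of length $3N\varepsilon$. Each of these $s$ conditions involves a variable absent from the earlier ones, so they all hold with probability at most $(3N\phi\varepsilon)^s$. Since $Y\varepsilon\le1$ and $s\ge2$, the total probability is at most
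\[
(1+2\Lambda/\varepsilon)(Y\varepsilon)^s\le(1+2\Lambda)Y^2\varepsilon\le1/n .
\]

Outside this event, every $4^s$ consecutive swaps gain more than $\varepsilon$. The range of $f_\lambda$ is at most $\Delta+2\Lambda$. Hence an ascent has at most $4^s\big(1+(\Delta+2\Lambda)/\varepsilon\big)$ swaps. \qed

\begin{REMA}\label{re:mendel}
Suppose that the pedigree is non-inbred and that the candidates have no offspring. In the additive Gaussian model, conditionally on the values of the non-candidates, the $g_i$ $(i\in V)$ are independent normal variables with variance at least $\sigma^2/2$. So Theorem~\ref{th:noise} applies with $\phi=1/\sigma$.
\end{REMA}

\section{A steepest ascent that cancels its perturbation}

In this section we work with abstract variables. A \emph{tree variable} takes its value among the vertices of a rooted tree. A \emph{move} changes the value of one variable to its parent, a child or a sibling. A \emph{bit} is a tree variable with root $0$ and single child $1$, and its moves are called flips. A \emph{steepest ascent} starts with all variables at their roots, and makes a move of largest gain as long as that gain is positive.

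We first need a counter whose length is nearly as large as its coefficients. The mechanism, in which a small gain makes a higher level wait for the lower levels, is that of~\cite{HL,KV}. We include a short version for completeness.

\begin{LEMM}\label{le:counter}
For every $m\ge1$ there is an integer quadratic polynomial $G$ in $3m$ bits, with $|G|=O(m^22^m)$, whose steepest ascent makes at least $2^m$ flips.
\end{LEMM}

\Proof
Divide the bits into levels $1,\dots,m$ of three bits each. The patterns $000,100,110,111$ represent the positions $0,1,2,3$. The \emph{target} of level $i$ is position $3$ if $i=m$ or if level $i+1$ is in position $1$ or $2$. Otherwise the target is position $0$. Let $\pi_i$ be the distance of level $i$ from its target. Put $w_i:=m+1-i$, $W_0:=0$, $W_i:=2W_{i-1}+3w_i$, and
\[
R_i(0):=0,\quad R_i(1):=W_{i-1}+w_i,\quad R_i(2):=W_{i-1}+2w_i,\quad R_i(3):=W_i .
\]
Note that $3m2^{m-1}\le W_m\le3m2^m$. On the above patterns define $G:=-\sum_iR_i(\pi_i)$.

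For a level with bits $u_1,u_2,u_3$, the four positions have the affine indicators $1-u_1$, $u_1-u_2$, $u_2-u_3$ and $u_3$. So $G$ extends to an integer quadratic polynomial. For each level we subtract $u_2(1-u_1)+u_3(1-u_2)$ with a sufficiently large weight of order $m2^m$. Then no improving flip leaves the four patterns.

A step between distances $2$ and $1$ affects no other level. Every other step at a level $i>1$ replaces $\pi_{i-1}$ by $3-\pi_{i-1}$. This changes $R_{i-1}$ by at most $W_{i-1}$, and increases it by exactly $W_{i-1}$ if $\pi_{i-1}=0$. Hence every step away from a target has negative gain. A step of level $i$ towards its target gains exactly $w_i$, provided that
\begin{equation}\label{eq:inv}
\pi_i\mbox{ is odd only if }\pi_j=0\mbox{ for all }j<i .
\end{equation}

Initially $\pi_m=3$ and all other distances are $0$, so (\ref{eq:inv}) holds for all $i$. While it holds, the steepest step belongs to the lowest level $i$ with $\pi_i>0$, and all higher levels have even distance. This step either changes $\pi_i$ from $2$ to $1$, or makes $\pi_i$ even and (if $i>1$) sets $\pi_{i-1}=3$. In both cases (\ref{eq:inv}) is preserved. Thus $G$ rises from $-W_m$ to $0$ in steps of at most $m$, which takes at least $2^m$ flips. \qed

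\medskip
A \emph{perturbation} is a function $h=\sum_th_t(X_t)$ of the tree variables $X_t$ that changes by at most $1$ in every move. Once $G$ is scaled to have range at most $1$, its gains are exponentially smaller than a typical perturbation. As in~\cite{MS}, we use auxiliary variables to tune each bit to high precision before the counter runs. The new point is that the steepest ascent must find the tuning itself. It can, because choosing the larger of two gains is an exact comparison of two real numbers.

\begin{LEMM}\label{le:cancel}
There is a constant $C_1\ge1$ with the following property. For every even $m$ and every $1\le r\le m$, there is a function $F$ of at most $C_1m^2/r$ tree variables, each with $O(2^r)$ values, such that for \emph{every} perturbation $h$, every steepest ascent of $F+h$ makes at least $2^m$ moves.

The function $F$ is a sum of $O(m^2)$ terms, each depending on at most two variables. Their values are $O(m)$ and are multiples of $2^{-\ell}$, where $2^\ell=O(m^22^m)$.
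\end{LEMM}

\Proof
[Construction] Take $G$ from Lemma~\ref{le:counter} and the least $k$ with $|G|\le2^{k-1}$. Put $\tilde G:=2^{-k}G$ and $\ell:=k+3$. Split the $3m$ bits into pairs.

For each pair $(u,v)$ we schedule rounds $j=1,\dots,\ell$ of the first kind, in which $(a,b):=(u,v)$. They are followed by rounds $j=1,\dots,\ell$ of the second kind, in which $(a,b):=(u,1-v)$. A round is the tree of Table~\ref{tab:round}, whose vertices carry a coarse and a fine value. The constant in the table is
\[
\gamma:=\tilde G|_{a=0,b=1}-\tilde G|_{a=1,b=0},
\]
evaluated with all bits outside the pair equal to $0$. Thus $|\gamma|\le1$.

\begin{table}[ht]
\centering
\caption{The tree of round $j$}\label{tab:round}
\begin{tabular}{l|l|c|c}
\hline
vertex & parent & coarse value & fine value\\
\hline
start & & $0$ & $0$\\
reset & start & $3-a-b$ & $0$\\
armed & reset & $4-2a-2b$ & $0$\\
race & armed & $5+a+b$ & $\gamma a$\\
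saw$_a$ & race & $5+3a$ & $0$\\
saw$_b$ & race & $5+3b$ & $0$\\
done$_a$ & saw$_a$ & $9$ & $2^{-j}(b-a)$\\
done$_b$ & saw$_b$ & $9$ & $2^{-j}(a-b)$\\
\hline
\end{tabular}
\end{table}

Divide the rounds of each kind into $\lceil\ell/r\rceil$ groups of at most $r$ consecutive rounds. Each group becomes one tree variable, called a \emph{controller}. Its tree is built by identifying each done vertex of one round with the start vertex of a separate copy of the next round. The values at that done vertex are added to all values in the copy.

After these controllers, the pair receives a \emph{closing controller}, with $(a,b):=(u,v)$. It is the path start--reset--armed--end, with coarse values $0$, $3-a-b$, $4-2a-2b$, $5$ and fine values $0$.

List all controllers as $X_1,X_2,\dots$, pair by pair, in the order described. Define $F:=11F_1+F_2$, where
\begin{align*}
F_1&:=\sum_t(\mbox{coarse value at }X_t)-3\sum_{t\ge2}[X_t\mbox{ is not the root}]\,[X_{t-1}\mbox{ is not a leaf}],\\
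F_2&:=\tilde G+\sum_t(\mbox{fine value at }X_t).
\end{align*}
All values are affine in $a$ and $b$, so $F$ splits into terms in at most two variables. The size claims follow from $\ell=O(m)$.

\smallskip
[The order of the moves] Call the first controller that is not at a leaf \emph{active}. Call a state \emph{orderly} if all later controllers are at their roots, or if no controller is active. The initial state is orderly.

From an orderly state, a move changes $F_2+h$ by at most $5$. Indeed, for a flip, $\tilde G$, $h$ and the race term contribute at most $1$ each, and the done terms contribute at most $2\sum_j2^{-j}\le2$. For a controller move the change is at most $2$. Since $11>2\cdot5$, a steepest move maximizes the gain in $F_1$, which we call the coarse gain. A move improves $F+h$ if its coarse gain is positive, and worsens it if its coarse gain is negative.

In an orderly state, a controller at a leaf has coarse gain at most $-1$. A controller after the active one has coarse gain at most $3-3=0$. A bit outside the active pair has coarse gain $0$. Table~\ref{tab:round} therefore determines the ascent as follows.
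\begin{enumerate}
\item From start, the controller moves to reset, with coarse gain at least $1$.
\item At reset with $a+b\ge1$, lowering $a$ or $b$ gains $1$, while moving to armed gains $1-a-b\le0$. So $a$ and $b$ become $0$.
\item The controller moves to armed and then to race, gaining $1$ each time.
\item At race with $a=b=0$, the only moves of positive coarse gain are the flips of $a$ and of $b$. Both gain $1$, so $F_2+h$ decides between them.
\item Suppose that $a$ was flipped; the other case is symmetric. Moving to saw$_a$ gains $2$, which beats the gain $1$ of flipping $b$. The controller then moves to done$_a$, gaining $1$.
\end{enumerate}
A closing controller behaves in the same way up to armed, and then moves to end, leaving $u=v=0$. By induction the state stays orderly, and during every race all bits outside the active pair are $0$.

\smallskip
[Bisection] Let $\beta_u$ and $\beta_v$ be the coefficients of $u$ and $v$ in the sum of $h$ and the done terms collected so far. Initially $|\beta_u|,|\beta_v|\le1$. In item~4, the term $\gamma a$ cancels the difference caused by $\tilde G$. So the gain of flipping $a$ minus the gain of flipping $b$ is
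\[
\xi=\begin{cases}\beta_u-\beta_v&\mbox{in a round of the first kind,}\\ \beta_u+\beta_v&\mbox{in a round of the second kind.}\end{cases}
\]
If $a$ is flipped, then $\xi\ge0$, and the new done term subtracts $2^{1-j}$ from $\xi$. If $b$ is flipped, then $\xi\le0$, and the new done term adds $2^{1-j}$. In both cases the quantity $\xi$ of the other kind is unchanged. Starting from $|\xi|\le2$, we obtain $|\xi|\le2^{1-j}$ after round $j$. After all rounds of the pair,
\[
|\beta_u|,\ |\beta_v|\le2^{1-\ell}=\tfrac14\,2^{-k}.
\]

\smallskip
[Counting] When the last controller reaches its leaf, all bits are $0$. No controller moves again. The gain of a flip is now $2^{-k}$ times its integer gain in $G$, up to an error of $\frac142^{-k}$. Hence the ascent follows the steepest ascent of $G$ to its end, which takes at least $2^m$ flips. \qed

\section{Pedigrees that attain the upper bounds}

Throughout this section $CN\le n\le2^N$, where $C$ is a sufficiently large constant. In particular, $N$ is large. Put $r:=\lfloor\log(n/N)/(16C_1)\rfloor\ge1$, and let $m$ be the largest even integer with $2C_1m^2/r\le N-1$. Since $r\le N/(16C_1)$, the integer $2r$ satisfies this inequality. Therefore
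\begin{equation}\label{eq:m}
r\le m\le N,\qquad m=\Theta\big(\sqrt{N\log(n/N)}\big),\qquad 2^r\le\sqrt{n/N}.
\end{equation}
Let $F$ be the function of Lemma~\ref{le:cancel} for these $m$ and $r$. It has $\nu\le(N-1)/2$ variables, bits included.

We first express moves as swaps. Add a new vertex above the root of each tree, and create one candidate for every vertex. Let $V_t$ be the set of candidates of the $t$th tree. We represent the value $v$ by selecting $v$ and the vertex immediately above it. Two such pairs share a candidate exactly when the values differ by a move. On these pairs, the indicator of the value $v$ is the linear function
\[
\sum_{w\text{ in the subtree rooted at }v}(-1)^{\mathrm{dist}(v,w)}z_w .
\]
Substituting these indicators into $F$ gives a quadratic polynomial in $\z$. We write $\hat F(S)$ for its value at $\z^S$.

Add $N-1-2\nu$ \emph{idle} candidates. Let $I$ consist of the idle candidates and the $2\nu$ candidates that represent the root values, so that $|I|=N-1$. Add three more candidates $o,p,q$, and let $J$ consist of these three and the tree candidates outside $I$. By (\ref{eq:m}),
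\begin{equation}\label{eq:few}
|I\cup J|=O(N2^r)=O(\sqrt{Nn}).
\end{equation}
Complete $V$ to $n$ candidates by a set $D$ of \emph{decoys}.

Next we define two quadratic functions with nonnegative integer values:
\begin{align*}
\Psi_1(S)&:=|S\cap D|\,(|S\cap J|+1),\\
\Psi_2(S)&:=\sum_t\Big((2-|S\cap V_t|)^2+\#\{\mbox{non-adjacent pairs in }S\cap V_t\}\Big)\\
&\qquad+\#\{\mbox{idle candidates outside }S\}+[p\in S]+[q\in S].
\end{align*}
Both vanish exactly on the selections that consist of $o$, the idle candidates and one representing pair from each tree. We call these selections \emph{states}. Taking maxima over all selections, we set
\begin{align*}
M_1&:=\lceil2\max|\hat F|\rceil+3, & M_2&:=M_1(1+\max\Psi_2),\\
E_0&:=M_1-\hat F+M_1\Psi_2+M_2\Psi_1, & M_3&:=n^5\lceil\max E_0\rceil,
\end{align*}
and
\[
E(S):=E_0(S)-M_3[p\in S][q\in S].
\]
Since $E_0>0$, we have $E(S)\le0$ if and only if $p,q\in S$. The function $E$ is a quadratic polynomial in $\z^S$. Its coefficients are multiples of $2^{-\ell}$ and have absolute value $n^{O(1)}$.

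\begin{LEMM}\label{le:pedigree}
There is a non-inbred pedigree with $n^{O(1)}$ members, in which the candidates have no offspring, such that
\begin{enumerate}
\item[(i)] its depth $d$ satisfies $4^d\le2^mn^{O(1)}$;
\item[(ii)] $A_{ij}\le n^{-2}$ for distinct $i,j\in V$;
\item[(iii)] $Q(S)=T+\kappa E(S)$ for all selections $S$, with constants $T$ and $\kappa\ge n^{-O(1)}$.
\end{enumerate}
\end{LEMM}

\Proof
Write $E=\mathrm{const}+\sum_ia_iz_i+\sum_{i<j}b_{ij}z_iz_j$, and put
\[
H_{ij}:=H_0+2^\ell\big((N-1)b_{ij}+a_i+a_j\big).
\]
For a suitable integer $H_0$, these are integers with $0\le H_{ij}<4^{d_1}$, where $d_1\ge1$ and $4^{d_1}\le2^\ell n^{O(1)}$. Each member of a selection lies in $N-1$ of its pairs. So the sum of $H_{ij}$ over the pairs in $S$ equals $2^\ell(N-1)E(S)$ plus a constant.

Put $d_0:=\lceil\log(3nd_1)\rceil$ and $\bar d:=d_0+d_1$. Give each candidate a private complete binary tree of ancestors for $d_0$ generations. Using base $4$, write each $H_{ij}$ as a sum of at most $3d_1$ powers $4^t$ with $0\le t<d_1$.

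For each such power, choose an unused oldest ancestor in the private tree of $i$, and another in that of $j$. Extend both by new lines of ancestors to one new common founder, which lies $\bar d-t>d_0$ generations above both $i$ and $j$. Every missing second parent is a new private founder. There are enough oldest ancestors, because $2^{d_0}\ge3nd_1$.

No member has an ancestor that is reached along two different lines, so nobody is inbred. By (\ref{eq:rec}), the common founder for the power $4^t$ contributes $4^{-(\bar d-t)}$ to $A_{ij}$. Hence $A_{ij}=4^{-\bar d}H_{ij}<4^{-d_0}\le n^{-2}$, which is (ii). The depth is at most $\bar d$, and $4^{\bar d}\le2^\ell n^{O(1)}$, which gives (i). Finally, (iii) holds with $\kappa=2(N-1)2^\ell4^{-\bar d}$. \qed

\medskip
We set $2\theta:=T/N^2$. The feasible selections are then exactly those that contain $p$ and $q$. Both feasible and infeasible selections exist, and $N\le Q(S)\le N^2$ for all $S$. Hence
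\begin{equation}\label{eq:theta}
1/N\le2\theta\le1 .
\end{equation}
To complete the pedigree, we add $\lceil2(nN/\kappa)^2\rceil+2N$ founders that have no offspring and are not candidates. Their only role is to make $\lambda_0$ large enough.

Let $S^*$ consist of the $N$ candidates with the largest breeding values. The behavior of the algorithm follows from three conditions.

\begin{ASSUM}\label{as:g}\
\begin{enumerate}
\item[(a)] $g_i-g_j\ge\Delta/n^4>0$ for all $i\in S^*$ and $j\in V\setminus S^*$.
\item[(b)] $p,q\notin S^*$ and $|S^*\cap D|\ge3N/4$.
\item[(c)] $\lambda\ge N\Delta/\kappa$.
\end{enumerate}
\end{ASSUM}

\begin{LEMM}\label{le:run}
Under Assumption~\ref{as:g}, Algorithm~\ref{al:SA} starts at $S^*$, makes at least $2^m$ swaps and outputs an infeasible selection. This holds for every relaxation that satisfies (R1) and (R2).
\end{LEMM}

\Proof
[The starting point] Let $S'$ be a selection containing $p$ and $q$, and put $\eta:=n^{-5}$. Then
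\[
(1-\eta)E(S^*)+\eta E(S')\le\max E_0-\eta M_3\le0 .
\]
By (R2), an optimal solution $\z$ of the relaxation satisfies $\g_V^T\z\ge g(S^*)-\eta N\Delta$. By (R1), we may put $\mu:=\sum_{j\notin S^*}z_j=\sum_{i\in S^*}(1-z_i)$. Condition (a) gives $g(S^*)-\g_V^T\z\ge\mu\Delta/n^4$. Thus $\mu\le N/n<1/2$. So $z_i>1/2$ on $S^*$ and $z_j<1/2$ elsewhere, and Step~2 selects $S^*$.

\smallskip
[The choice of swaps] Suppose that the current selection contains neither $p$ nor $q$. Then it is infeasible, and so are all its neighbors. On these selections $f_\lambda$ is a positive multiple of $\hat g-E_0$, where $\hat g_i:=Ng_i/(\lambda\kappa)$. By (c), a swap changes $\hat g(S)$ by at most $1$. So the values of $\hat g+\hat F$ on these selections differ by less than $M_1$. It follows that the algorithm ranks them lexicographically: first by small $\Psi_1$, then by small $\Psi_2$, and then by large $\hat g+\hat F$.

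\smallskip
[Reaching the first state] Put $\delta:=|S\cap D|$ and $\omega:=|S\cap J|$. Only four types of swap can lower $\Psi_1$:
\[
\begin{array}{l|cccc}
\mbox{removed from, added from}&J,\,I&J,\,D&D,\,I&D,\,J\\ \hline
\mbox{change of }\Psi_1&-\delta&\omega-\delta&-\omega-1&\delta-\omega-2
\end{array}
\]
By (b), initially $\delta\ge\omega+2$. While $\omega\ge1$, the first type is available and strictly best, so the members of $J$ are replaced by members of $I$. When $\omega=0$ and $\delta\ge2$, the third type is available and strictly best. The algorithm thus reaches $I$ together with one decoy.

The swaps that now make $\Psi_1$ vanish replace this decoy by a member of $J$. Only the choice of $o$ also makes $\Psi_2$ vanish. So the next selection is $I\cup\{o\}$, the state in which all variables are at their roots. Neither $p$ nor $q$ has been selected on the way.

\smallskip
[The long ascent] From a state, every swap to a non-state lowers $f_\lambda$. The swaps between states are exactly the moves of the tree variables. On states, $\hat g$ is a perturbation in the sense of Section~3. The algorithm therefore performs a steepest ascent of $F$ plus a perturbation, and Lemma~\ref{le:cancel} gives at least $2^m$ swaps. The output is a state, and all states are infeasible. \qed

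\medskip
It remains to check that random breeding values satisfy Assumption~\ref{as:g}.

\begin{THEO}\label{th:main}
There is a constant $C$ with the following property. Whenever $CN\le n\le2^N$, there are a non-inbred pedigree with $n$ candidates and at most $n^C$ members, and a value $\theta$ for which (\ref{eq:ED}) is feasible, as follows. Let $d$ be the depth of the pedigree, and let $\g\sim\mathcal N(\boldsymbol 0,\sigma^2\A)$ with $\sigma>0$. With probability $1-O(\sqrt{N/n})$, Algorithm~\ref{al:SA} with $\lambda=2\lambda_0$, for each of the three relaxations and for all ways of breaking ties,
\begin{enumerate}
\item[(i)] starts two swaps away from an optimal solution of (\ref{eq:ED});
\item[(ii)] makes $2^{\Theta(\sqrt{N\log(n/N)})}$ swaps, and at least $4^d/n^C$ swaps;
\item[(iii)] outputs a selection that violates $\x^T\A\x\le2\theta$.
\end{enumerate}
All implied constants are absolute.
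\end{THEO}

\Proof
We use the instance constructed above. Since $\lambda_0$ scales with $\g$, we may assume $\sigma=1$.

By Lemma~\ref{le:pedigree}(ii), the covariance matrix of $\g_V$ is $\boldsymbol I+\boldsymbol B$ with $\|\boldsymbol B\|_F\le1/n$. The Kullback--Leibler divergence of $\g_V$ from a standard normal vector is
\[
\tfrac12\big(\mathrm{Trace}(\boldsymbol B)-\ln\det(\boldsymbol I+\boldsymbol B)\big)\le\tfrac12\|\boldsymbol B\|_F^2 .
\]
By Pinsker's inequality, the total variation distance is at most $1/n$. For events that depend only on $\g_V$, we may therefore treat its entries as independent standard normal variables, at a cost of $1/n$ in probability.

For such variables, with probability $1-O(1/n)$ we have $\Delta\le n$ and no two values are within $n^{-3}$ of each other. This gives (a). The set $S^*$ is a uniformly random selection, so it contains $p$ or $q$ with probability at most $2N/n$. By (\ref{eq:few}) and Markov's inequality, it contains more than $N/4$ non-decoys with probability $O(\sqrt{N/n})$. This gives (b).

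For (c), the added founders give $\e^T\A^{-1}\e\ge2N$. By (\ref{eq:theta}), the denominator in (\ref{eq:lambda}) lies in $[2/N,4]$. The numerator is the squared distance of the standard normal vector $\A^{-1/2}\g$ from the line spanned by $\A^{-1/2}\e$. It is thus chi-squared with $Z-1$ degrees of freedom, and it lies in $[Z/2,2Z]$ with probability $1-O(1/Z)$. In that case
\begin{equation}\label{eq:lam}
nN/\kappa\le\sqrt{Z/2}\le2\lambda_0\le2\sqrt{NZ}.
\end{equation}
Together with $\Delta\le n$, this gives (c).

Lemma~\ref{le:run} now applies and proves (iii). An optimal solution of (\ref{eq:ED}) is obtained from $S^*$ by replacing its two members of lowest value by $p$ and $q$, which proves (i). The lower bounds in (ii) follow from the bound $2^m$, by (\ref{eq:m}) and Lemma~\ref{le:pedigree}(i).

For the upper bound in (ii), apply Theorem~\ref{th:noise} through Remark~\ref{re:mendel}, with $\Lambda=2\sqrt{NZ}=n^{O(1)}$ from (\ref{eq:lam}). We have $\log\binom nN=O(N\log(n/N))$. The polynomial factor is absorbed into the exponent, because $\log n=O(\sqrt{N\log(n/N)})$ in our range of $n$. \qed

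\begin{REMA}
Take $n=N^2$. Then the probability tends to $1$. Theorems~\ref{th:depth} and~\ref{th:main} give $d=\Theta(\sqrt{N\log N})$, so the pedigree has $d^{O(1)}$ members and the algorithm makes $4^{d-O(\log d)}$ swaps. Hence no bound of the form $(4-\epsilon)^d\,\mathrm{poly}(Z)$ with fixed $\epsilon>0$ is valid.
\end{REMA}

\section{Conclusion and Future Directions}

We bounded the iteration number of the steepest-ascent method for the ED problem in terms of the depth of the pedigree, and also under noise in the breeding values. One family of non-inbred pedigrees shows that the first bound is optimal up to a polynomial factor, and the second up to the constant in the exponent. Passing from the LP or SOCP relaxation to the SDP relaxation does not help on these pedigrees, and neither does any other relaxation with properties (R1) and (R2).

The examples do not conflict with the good performance reported in~\cite{SMMY}. Theorem~\ref{th:depth} shows that the iteration number is polynomial whenever the depth is $O(\log n)$. Our pedigrees are artificial, their candidates are only weakly related, and the final violation of the constraint is small. Most of the swaps have extremely small gains. Stopping as soon as the best gain is below a tolerance $\epsilon$ limits the iteration number to $(\Delta+2\lambda)/\epsilon$, at the price of exact local optimality.

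Three questions remain open. The first is the constant in the exponent of Theorem~\ref{th:main}(ii). The second is whether another rule for choosing swaps is polynomial under random breeding values, since Lemma~\ref{le:cancel} uses the steepest rule in an essential way. The third is whether the method is polynomial when the pedigree is also random, for example after many generations of random mating.

\begin{thebibliography}{99}
\bibitem{ABPW} O.~Angel, S.~Bubeck, Y.~Peres and F.~Wei. Local max-cut in smoothed polynomial time. arXiv:1610.04807, 2016.
\bibitem{CGVY} X.~Chen, C.~Guo, E.-V.~Vlatakis-Gkaragkounis and M.~Yannakakis. Smoothed complexity of SWAP in local graph partitioning. arXiv:2305.15804, 2023.
\bibitem{ER} M.~Etscheid and H.~R\"oglin. Smoothed analysis of local search for the maximum-cut problem. \emph{ACM Trans. Algorithms}, 13(2), 2017.
\bibitem{HL} A.~Haken and M.~Luby. Steepest descent can take exponential time for symmetric connection networks. \emph{Complex Systems}, 2:191--196, 1988.
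\bibitem{KV} A.~Kaznatcheev and S.~Vazquez Alferez. Greed is slow on sparse graphs of oriented valued constraints. arXiv:2506.11662, 2025.
\bibitem{LW} M.~Lynch and B.~Walsh. \emph{Genetics and Analysis of Quantitative Traits}. Sinauer, 1998.
\bibitem{Meu} T.~H.~E. Meuwissen. Maximizing the response of selection with a predefined rate of inbreeding. \emph{J. Anim. Sci.}, 75:934--940, 1997.
\bibitem{MS} L.~Michel and A.~Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2023.
\bibitem{Mur} K.~Murota. On steepest descent algorithms for discrete convex functions. \emph{SIAM J. Optim.}, 14:699--707, 2004.
\bibitem{Pol} S.~Poljak. Integer linear programs and local search for max-cut. \emph{SIAM J. Comput.}, 24:822--839, 1995.
\bibitem{SMMY} S.~Safarina, S.~Moriguchi, T.~J. Mullin and M.~Yamashita. Conic relaxation approaches for equal deployment problems. arXiv:1703.03155, 2017.
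\bibitem{SMY} S.~Safarina, T.~J. Mullin and M.~Yamashita. Polyhedral-based methods for mixed-integer SOCP in tree breeding. arXiv:1805.03809, 2018.
\bibitem{SY} A.~A. Sch\"affer and M.~Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM J. Comput.}, 20:56--87, 1991.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463, 2004.
\bibitem{Wri} S.~Wright. Coefficients of inbreeding and relationship. \emph{Am. Nat.}, 56:330--338, 1922.
\bibitem{YMS} M.~Yamashita, T.~J. Mullin and S.~Safarina. An efficient second-order cone programming approach for optimal selection in tree breeding. arXiv:1506.04487, 2015.
\end{thebibliography}

\end{document}
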